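\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Mean}{\mathbf{E}}
\DeclareMathOperator{\Orb}{Orb}
\DeclareMathOperator{\dist}{dist}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Bell}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\title{Symmetric subsolutions for the convex control\\ of many particles with independent noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct subsolutions for linear-convex control problems in which $M$ exchangeable particles in $\R^d$, with bounded controls, are driven by independent random walks over $N$ time steps. A maximum of hyperplanes can need exponentially many pieces in $M$ for such problems. We replace each hyperplane by its orbit under permutations of the particles. For Lipschitz costs and $M\geq (N/\eps)^{4d+3}$, a deterministic algorithm based on sorting then yields a subsolution and a control policy with gap $O(\eps)$ at the initial state, after $O(\eps^{-2})$ iterations of nearly linear cost in $M$. For smooth state costs, strongly convex control costs and small time steps, a symmetrized and reordered version of the algorithm of Bet and Fischer converges linearly, at a rate independent of $M$ and $N$, down to an error $O(N^3M^{-2/d})$ if $d\geq5$. The exponent $2/d$ cannot be improved with subexponentially many orbits.
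\end{abstract}

\medskip {\small \textbf{MSC2020 subject classifications:} (Primary) 90C39, 93E20, (Secondary) 49N80, 90C15, 90C60.}

\section{Introduction}

In this paper, we show that global subsolutions can be computed efficiently for a class of convex stochastic control problems in which both the state and the noise have very high dimension. Our starting point is the algorithm of Bet and Fischer \cite{BF}, which alternates between simulating a trajectory and adding supporting hyperplanes along it. In their experiments it handles deterministic particle systems with hundreds of state variables. They identify the dimension of the noise as its limitation, and their stochastic particle system has a single three-dimensional noise shared by all particles. We treat the case in which each of $M$ exchangeable particles in $\R^d$ has a noise of its own.

Hyperplanes alone cannot succeed here, since a fixed accuracy may require exponentially many of them in $M$. However, if a hyperplane is a valid lower bound, then so are its $M!$ images under relabelling of the particles. We call their maximum an \emph{orbit}. An orbit is stored like one hyperplane and is evaluated by solving one assignment problem. Two outcomes of the noise are typically far apart as labelled configurations, but close after relabelling. A large system with independent noises is therefore nearly deterministic when it is described by orbits. We prove three results that make this precise, for linear dynamics with $N$ time steps and bounded controls.

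First, we run the two steps of \cite{BF} with orbits in place of hyperplanes, in the original order for short horizons and in a recursive order for long ones. If the state costs are smooth, the control costs are strongly convex and the time step is small, then the expected gap at the initial state decreases geometrically, at a rate independent of $M$ and $N$. For $d\geq5$ it reaches the level $O(N^3M^{-2/d})$ (Theorem~\ref{thm:smooth}). This result counts evaluations of the Bellman operator, each of which is still a sum over exponentially many outcomes.

Second, and this is our main result, we remove these sums together with the smoothness and the strong convexity. Sorting the noises within blocks of particles replaces the expectation by an explicit affine map, while preserving the subsolution inequality exactly. The resulting algorithm is deterministic. For convex symmetric Lipschitz costs and $M\geq(N/\eps)^{4d+3}$, it returns a subsolution, a control policy and a computable gap of order $\eps$ between them at the initial state. It needs $O(\eps^{-2})$ iterations, whatever $M$ and $N$ are. An iteration takes $O(NM\log M)$ arithmetic operations, and $O(N)$ subgradient evaluations and elementary minimizations over the action space (Theorem~\ref{thm:lipschitz}).

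Third, we show that a condition on the number of particles is unavoidable. For fixed $N$, a gap smaller than a constant times $M^{-2/d}$ can require exponentially many orbits in $M$, and exponentially many cost evaluations by any deterministic algorithm for Lipschitz costs (Theorem~\ref{thm:lower}). For fixed $d$ and $N$, certifying accuracy $\eps$ is thus exponentially hard when $M$ is a small multiple of $\eps^{-d/2}$, and has polynomial complexity once $M$ exceeds $\eps^{-O(d)}$.

We now compare these results with earlier work. The algorithm of \cite{BF} is closely related to stochastic dual dynamic programming \cite{PP}. The iteration bounds for that method in \cite{Lan,ZS,Lec} are exponential in the dimension of the state, which here is $Md$. Applying their covering arguments to unlabelled configurations cannot give a bound that is polynomial in $1/\eps$ for all $M$, by Theorem~\ref{thm:lower}. Bounds independent of the state dimension were recently obtained for variants of the method, in \cite{BGLM} for deterministic problems and in \cite{BG} for strongly convex stochastic ones. The stochastic bounds are exponential in the number of stages; see the discussion in \cite{Lec}.

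As $M\to\infty$, our problems lead to mean field control under the convexity condition of \cite{CD}, that is, convexity in the positions of the particles. When the costs are instead convex with respect to mixtures of distributions, the limit can be written as a convex program over flows of measures, and conditional gradient methods apply \cite{LP}. That formulation is not convex for our class: an attractive interaction such as the variance is concave with respect to mixtures. The scheme of \cite{CCD} handles long horizons when the decoupling field is smooth, and \cite{GLPW} builds permutation symmetry into neural networks. These methods do not produce subsolutions of the particle system. We know of no earlier algorithm with polynomial complexity for the nonsmooth class of Theorem~\ref{thm:lipschitz}.

Several of our ingredients are known. Orbits are the maximal correlation functionals that represent law-invariant convex risk measures \cite{Rue,EGH}, and symmetric images of hyperplanes have been used for partially observed problems \cite{Kim}. The recursion over short time intervals follows the idea of \cite{CCD}. Lower bounds by aggregation are classical in stochastic programming \cite{Bir}. The averaging step of our second algorithm is a dual conditional gradient step, and its final estimate follows \cite{Bach,Jag}. The lower bound uses an adversary argument of the kind in \cite{HNW}. The main new device is a rearrangement of the particles that follows the current distribution of states while almost preserving the current lower bound. It allows the conditional gradient step to be taken without ever forming the scenario tree.

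The paper is organized as follows. Section~\ref{sec:problem} introduces the control problems. Section~\ref{sec:algorithms} presents the two algorithms and shows that they produce subsolutions. Convergence is proved in Section~\ref{sec:smooth} for smooth costs and in Section~\ref{sec:lipschitz} for Lipschitz costs. Section~\ref{sec:lower} contains the lower bounds.

\section{The optimization problem}\label{sec:problem}

Fix $d,d_1,d_2,M,N\in\mathbb N$ and $T>0$, and set $h\doteq T/N$. States lie in $\X\doteq(\R^d)^M$ and actions in a subset $\Gamma$ of $\U\doteq(\R^{d_2})^M$. On both spaces we use
\[
\langle x,y\rangle\doteq\frac1M\sum_{i=1}^M x_i\cdot y_i,\quad \|x\|\doteq\langle x,x\rangle^{1/2},\quad \|x\|_1\doteq\frac1M\sum_{i=1}^M|x_i|,\quad \|x\|_\infty\doteq\max_i|x_i|.
\]
Slopes, gradients and adjoints refer to this inner product. A permutation $\pi$ of $\{1,\ldots,M\}$ acts by relabelling the entries and preserves all three norms. We set $\dist(x,y)\doteq\min_\pi\|x-\pi y\|$, which is the quadratic Wasserstein distance between the two empirical measures.

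Starting from a given $x^0\in\X$, the state evolves according to
\begin{equation}\label{eq:dynamics}
X_{j+1}=DX_j+hB\gamma_j+\sqrt h\,C\xi_{j+1},\qquad D\doteq\Id+hA,
\end{equation}
where, for fixed matrices $A_0,A_1,B_0,C_0$,
\[
(Ax)_i\doteq A_0x_i+A_1\frac1M\sum_{k=1}^Mx_k,\qquad (B\gamma)_i\doteq B_0\gamma_i,\qquad (C\xi)_i\doteq C_0\xi_i.
\]
The noise variables are independent copies of a random vector $\xi$ whose $M$ entries are independent and uniform on $\{-1,1\}^{d_1}$. No non-degeneracy of $B_0$ or $C_0$ is required. The maps $A,B,C$ and their adjoints commute with permutations. The aim is to minimize
\[
\Mean\Big[\sum_{j=0}^{N-1}hf(X_j,\gamma_j)+F(X_N)\Big]
\]
over adapted, possibly randomized, $\Gamma$-valued control policies.

We always make the following assumptions, where $L\geq1$.
\begin{enumerate}
\item[(A1)] $\Gamma$ is non-empty, compact, convex and invariant under permutations. Moreover, $\|\gamma\|_\infty\leq L$ for $\gamma\in\Gamma$, and $\|x^0\|_\infty\leq L$.
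\item[(A2)] The functions $f\colon\X\times\U\to[0,\infty)$ and $F\colon\X\to[0,\infty)$ are convex and \emph{symmetric}: $f(\pi x,\pi\gamma)=f(x,\gamma)$ and $F(\pi x)=F(x)$ for all $\pi$.
\end{enumerate}
Each convergence theorem uses one of the next two conditions.
\begin{enumerate}
\item[(A3)] \emph{Smooth costs.} We have $f(x,\gamma)=f_1(x)+f_2(\gamma)$, where $f_1$ is convex, $f_1$ and $F$ have $L$-Lipschitz gradients for $\|\cdot\|$, and $f_2-\|\cdot\|^2/(2L)$ is convex on $\Gamma$.
\item[(A4)] \emph{Lipschitz costs.} The functions $f$ and $F$ are $L$-Lipschitz in each argument for $\|\cdot\|_1$. Equivalently, their subgradients are bounded by $L$ in $\|\cdot\|_\infty$.
\end{enumerate}
The letter $K$ denotes constants that depend only on $d,d_1,d_2,T,L$ and the four matrices, and never on $M$, $N$ or the accuracy. Set $a\doteq|A_0|+|A_1|$, with operator norms. Then $D$ and $D^*$ have norm at most $1+ah$ for each of our three norms. In particular, every state reachable from $x^0$ satisfies $\|X_j\|_\infty\leq K\sqrt N$.

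For convex $g\colon\X\to\R$, define
\[
\bar g(y)\doteq\Mean g(y+\sqrt h\,C\xi),\qquad \Bell g(x)\doteq\min_{\gamma\in\Gamma}\big\{hf(x,\gamma)+\bar g(Dx+hB\gamma)\big\}.
\]
The Bellman operator $\Bell$ is monotone and preserves convexity and symmetry. The value function is given by $V_N=F$ and $V_j=\Bell V_{j+1}$, and $V_0(x^0)$ is the minimal expected cost; see \cite[Section~2]{BF}.

\begin{definition}
A family $w=(w_0,\ldots,w_N)$ of convex functions $\X\to[0,\infty)$ is a \emph{subsolution} if $w_N\leq F$ and $w_j\leq\Bell w_{j+1}$ for $j<N$. The \emph{orbit} of an affine function $\ell$ on $\X$ is
\[
\Orb\ell(x)\doteq\max_\pi\ell(\pi x).
\]
\end{definition}

Every subsolution satisfies $w_j\leq V_j$, and zero is a subsolution. To \emph{add $\ell$ at time $j$} will mean to replace $w_j$ by $\max\{w_j,\Orb\ell\}$.

\begin{lemma}\label{lem:add}
Let $w$ be a symmetric subsolution. Let $\ell$ be affine with $\ell\leq\Bell w_{j+1}$, or with $\ell\leq F$ if $j=N$. Then adding $\ell$ at time $j$ gives a symmetric subsolution.
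\end{lemma}

\begin{proof}
The function $\Bell w_{j+1}$, or $F$, is symmetric and so dominates $\Orb\ell$. The inequality at time $j-1$ persists because $\Bell$ is monotone.
\end{proof}

\begin{example}[Interactions and ranks]
Let $\varphi\geq0$ be convex on $\R^d$. The cost $M^{-2}\sum_{i,k}\varphi(x_i-x_k)$ is convex and symmetric. It is smooth or Lipschitz in the above sense, uniformly in $M$, whenever $\varphi$ is. If $\varphi$ is Lipschitz, then the average of the $\lceil M/10\rceil$ largest values $\varphi(x_i)$ is another convex symmetric Lipschitz cost.
\end{example}

\begin{example}[Particles with targets]
Consider the particle system of \cite[Example~2]{BF}, with an independent noise in the acceleration of each particle. Appending the target of each particle to its state, as a constant coordinate, makes the costs symmetric. Then (A1)--(A3) hold uniformly in $M$, with $d=7$.
\end{example}

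\section{The algorithms}\label{sec:algorithms}

Both algorithms start from $w\equiv0$. The first one divides the horizon into segments of $b$ steps, the last segment being possibly shorter. One iteration is a call of Sweep$(0,x^0)$. For $b=N$, this is the algorithm of \cite{BF} with orbits in place of hyperplanes.

\begin{algorithm}[!ht]
\caption{Sweep$(i,x)$, which modifies the stored subsolution $w$}\label{alg:sweep}
\begin{algorithmic}
\STATE \emph{Trajectory simulation}
\STATE Set $i'\doteq\min\{i+b,N\}$ and $X_i\doteq x$.
\FOR{$j=i,\ldots,i'-1$}
\STATE Choose $\gamma_j$ attaining $\Bell w_{j+1}(X_j)$. Draw $X_{j+1}$ by \eqref{eq:dynamics} with fresh noise.
\ENDFOR
\STATE \emph{Subsolution updating}
\IF{$i'=N$}
\STATE Add at time $N$ a supporting hyperplane of $F$ at $X_N$.
\ELSE
\STATE Call Sweep$(i',X_{i'})$ twice.
\ENDIF
\FOR{$j=i'-1,\ldots,i$}
\STATE Add at time $j$ a supporting hyperplane of $\Bell w_{j+1}$ at $X_j$.
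\ENDFOR
\end{algorithmic}
\end{algorithm}

The second algorithm never evaluates $\Bell$. Assume (A4), fix $\eps\in(0,1]$, and set
\begin{equation}\label{eq:parameters}
s\doteq\lceil N\eps^{-2}\rceil,\qquad \delta\doteq\eps^3N^{-3/2},\qquad \delta'\doteq\eps/N,\qquad \theta_n\doteq\frac2{n+2}.
\end{equation}
Suppose that $M\geq s$, and split $\{1,\ldots,M\}$ into \emph{blocks} of consecutive indices with sizes between $s$ and $2s$. Let $P$ replace each entry of a vector by the average over its block. This orthogonal projection is the average of all permutations that preserve every block. Hence it commutes with $A,B,C$ and their adjoints, maps $\Gamma$ into itself, and increases none of our norms. Vectors in its range are called \emph{block-constant}.

Let $S$ be the random permutation that sorts the entries of $\xi$ lexicographically within each block, with ties broken uniformly at random. Set
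\[
\zeta\doteq\Mean[SC\xi],\qquad \omega\doteq2^{d_1+1}\sqrt{d_1}\,|C_0|\,s^{-1/2}.
\]

\begin{lemma}\label{lem:sorting}
We have $\Mean S=P$ and $\Mean\|SC\xi-\zeta\|_1\leq\omega$. The vector $\zeta$ can be computed with $KM$ arithmetic operations.
\end{lemma}

\begin{proof}
By exchangeability, $S$ is uniform among the permutations that preserve every block, so $\Mean S=P$. Consider a block of size $s'$. For $e\in\{-1,1\}^{d_1}$, let $H_e$ be the number of its noise entries that are at most $e$. This variable is binomial, and the $k$-th sorted entry is at most $e$ exactly when $H_e\geq k$. Thus $\zeta$ is obtained from $2^{d_1}$ binomial distribution functions per block.

Let primes denote an independent copy of $\xi$, $S$ and $H_e$. The two sorted lists of the block differ in at most $\sum_e|H_e-H'_e|$ places, and this number has mean at most $2^{d_1}\sqrt{s'}$. Two noise entries differ by at most $2\sqrt{d_1}$. By Jensen's inequality, $\Mean\|SC\xi-\zeta\|_1\leq\Mean\|SC\xi-S'C\xi'\|_1\leq\omega$.
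\end{proof}

A \emph{model} $(\ell,\pi)$ consists of permutations $\pi_0,\ldots,\pi_{N-1}$ and of affine functions
\[
\ell_j(x,\gamma)=\beta_j+\langle z_j,x\rangle+\langle r_j,\gamma\rangle\leq f(x,\gamma)\quad(j<N),\qquad \ell_N(x)=\beta_N+\langle z_N,x\rangle\leq F(x),
\]
whose slopes are block-constant and bounded by $L$ in $\|\cdot\|_\infty$. Given a model, set $p_N\doteq z_N$, $c_N\doteq\beta_N$ and, for $j<N$,
\begin{equation}\label{eq:adjoint}
\begin{aligned}
p_j&\doteq hz_j+D^*P\pi_j^{-1}p_{j+1},& q_j&\doteq r_j+B^*P\pi_j^{-1}p_{j+1},\\
\alpha_j&\doteq h\beta_j+\sqrt h\,\langle p_{j+1},\pi_j\zeta\rangle,\quad& c_j&\doteq c_{j+1}+\alpha_j+h\min_{\gamma\in\Gamma}\langle q_j,\gamma\rangle.
\end{aligned}
\end{equation}
The vectors $p_j,q_j$ are block-constant, and $\|p_j\|_\infty\leq K$. For all $x$ and $\gamma$,
\begin{equation}\label{eq:identity}
h\ell_j(x,\gamma)+\big\langle p_{j+1},\pi_j\big(P(Dx+hB\gamma)+\sqrt h\,\zeta\big)\big\rangle=\alpha_j+\langle p_j,x\rangle+h\langle q_j,\gamma\rangle.
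\end{equation}

A \emph{$\delta$-cell} is a half-open cube of the grid $\delta\mathbb Z^d$, and cells are ordered lexicographically. Given $p,u\in\X$, put two indices $i,k$ in the same \emph{class} if the $i$-th and $k$-th entries of $p$ lie in the same $\delta$-cell. We say that a permutation $\sigma$ \emph{sorts $u$ given $p$} if it preserves every class and, within each class, the entries of $\sigma u$ appear in the order of their $\delta'$-cells. We label the particles so that the entries of $x^0$ appear in the order of their $\delta'$-cells. The initial model is $\ell\equiv0$, $\pi_j=\Id$.

\begin{algorithm}[!ht]
\caption{Iteration $n\geq0$, from the model $(\ell,\pi)$ to the model $(\ell',\pi')$}\label{alg:sort}
\begin{algorithmic}
\STATE \emph{Subsolution updating}
\FOR{$j=N,\ldots,0$}
\STATE Compute $p_j,c_j$ by \eqref{eq:adjoint}, and add $c_j+\langle p_j,\cdot\rangle$ at time $j$.
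\ENDFOR
\STATE \emph{Trajectory simulation}
\STATE Set $m_0\doteq Px^0$.
\FOR{$j=0,\ldots,N-1$}
\STATE Let $\gamma_j$ be the projection of $-q_j/\eps$ onto $\Gamma$.
\STATE Set $u_j\doteq\pi_j(Dm_j+hB\gamma_j+\sqrt h\,\zeta)$, and let $\sigma_j$ sort $u_j$ given $p_{j+1}$.
\STATE Set $\pi'_j\doteq\sigma_j\pi_j$ and $m_{j+1}\doteq P\sigma_ju_j$.
\ENDFOR
\STATE \emph{Averaging}
\STATE Take supporting hyperplanes $t_j$ of $f$ at $(m_j,\gamma_j)$ and $t_N$ of $F$ at $m_N$, with block-constant slopes. Set $\ell'\doteq(1-\theta_n)\ell+\theta_nt$.
\end{algorithmic}
\end{algorithm}

The projection onto $\Gamma$ is unique and commutes with permutations, so $\gamma_j$ is block-constant. At a block-constant point, the subdifferential of a symmetric convex function is invariant under permutations that preserve every block. Applying $P$ to any subgradient therefore gives a block-constant one. Hence the averaging step is well defined, and $(\ell',\pi')$ is a model.

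\begin{proposition}\label{prop:subsolutions}
Both algorithms produce non-decreasing sequences of symmetric subsolutions.
\end{proposition}

\begin{proof}
For Algorithm~\ref{alg:sweep}, apply Lemma~\ref{lem:add}. In Algorithm~\ref{alg:sort}, the orbit of $c_{j+1}+\langle p_{j+1},\cdot\rangle$ lies below $w_{j+1}$ when time $j$ is treated. In the maximum that defines this orbit we may choose the permutation $\pi_jS$, which depends on the noise. By Lemma~\ref{lem:sorting}, for every $y\in\X$,
\[
\bar w_{j+1}(y)\geq c_{j+1}+\Mean\big\langle p_{j+1},\pi_jS(y+\sqrt h\,C\xi)\big\rangle=c_{j+1}+\big\langle p_{j+1},\pi_j(Py+\sqrt h\,\zeta)\big\rangle.
\]
Together with $f\geq\ell_j$ and \eqref{eq:identity}, this gives $\Bell w_{j+1}\geq c_j+\langle p_j,\cdot\rangle$ on all of $\X$. Lemma~\ref{lem:add} applies again.
\end{proof}

\section{Convergence for smooth costs}\label{sec:smooth}

In this section we assume (A1)--(A3). Set
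\[
\Lambda\doteq(1+T)Le^{2aT},\qquad \kappa\doteq\Lambda L|B_0|^2,\qquad
\tau_M\doteq\begin{cases}M^{-1/2}&\text{if }d\leq3,\\ M^{-1/2}\log(1+M)&\text{if }d=4,\\ M^{-2/d}&\text{if }d\geq5.\end{cases}
\]

\begin{theorem}\label{thm:smooth}
Assume \emph{(A1)--(A3)} and $\kappa h\leq1/10$. Let $b\leq N$ be the largest integer with $b\kappa h\leq1/10$, and let $w^{(n)}$ be the subsolution after $n$ iterations of Algorithm~\ref{alg:sweep}. Each iteration adds at most $2^{20\kappa T}$ orbits per time step, and
\[
\Mean\big[V_0(x^0)-w^{(n)}_0(x^0)\big]\leq2\cdot4^{-n}\,V_0(x^0)+KN^3\tau_M.
\]
The feedback policy that attains $\Bell w^{(n)}_{j+1}$ at each time $j$ has, given $w^{(n)}$, expected cost at most $V_0(x^0)+K\big(V_0(x^0)-w_0^{(n)}(x^0)\big)$.
\end{theorem}

A minimum of semiconcave functions with a common constant is semiconcave with that constant. Hence $V_j$ is semiconcave with constant $\Lambda_j$, where $\Lambda_N=L$ and $\Lambda_j=(1+ah)^2\Lambda_{j+1}+hL\leq\Lambda$. Being also convex, $V_j$ has a $\Lambda$-Lipschitz gradient. For a symmetric subsolution $w$, we measure the gap by
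\[
\rho_j\doteq\Big(\frac2\Lambda(V_j-w_j)\Big)^{1/2},\qquad \hat\rho_j\doteq\Big(\frac2\Lambda(\bar V_{j+1}-\bar w_{j+1})\Big)^{1/2}.
\]
Thus $\hat\rho_j(y)$ is the $L^2$ norm of $\rho_{j+1}(y+\sqrt h\,C\xi)$. Set $\lambda\doteq(1-\kappa h)^{-1}$.

\begin{lemma}\label{lem:onestep}
We have $|\rho_j(x)-\rho_j(x')|\leq\dist(x,x')$, and $\hat\rho_j$ is $1$-Lipschitz. Let $\gamma$ and $\gamma^*$ attain $\Bell w_{j+1}(x)$ and $\Bell V_{j+1}(x)$, and set $y\doteq Dx+hB\gamma$, $y^*\doteq Dx+hB\gamma^*$. Then
\begin{gather}
\|y-y^*\|\leq\kappa h\,\hat\rho_j(y),\qquad \hat\rho_j(y)\leq\lambda\,\hat\rho_j(y^*),\label{eq:greedy}\\
\hat\rho_j(y^*)^2\leq\frac2\Lambda\big(V_j-\Bell w_{j+1}\big)(x)\leq\hat\rho_j(y)^2.\label{eq:sandwich}
\end{gather}
Moreover, $hf(x,\gamma)+\bar V_{j+1}(y)-V_j(x)\leq\Lambda\kappa h\,\hat\rho_j(y)^2$.
\end{lemma}

\begin{proof}
Let $\ell\leq w_j$ be affine. The function $\psi\doteq V_j-\ell$ is non-negative and has a $\Lambda$-Lipschitz gradient, so $\|\nabla\psi\|^2\leq2\Lambda\psi$. Taylor's inequality then gives
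\[
\psi(x')\leq\big(\psi(x)^{1/2}+(\Lambda/2)^{1/2}\|x'-x\|\big)^2.
\]
Thus $\rho_j$ is an infimum of $1$-Lipschitz functions. It is also symmetric, which gives the first claim. The claim on $\hat\rho_j$ follows from Minkowski's inequality.

Let $Q$ and $Q^*$ be the functions on $\Gamma$ that $\gamma$ and $\gamma^*$ minimize. Both are strongly convex with constant $h/L$, and $Q^*-Q=\frac\Lambda2\hat\rho_j(Dx+hB\,\cdot)^2$. The number $Q^*(\gamma^*)-Q(\gamma)$ lies between $(Q^*-Q)(\gamma^*)$ and $(Q^*-Q)(\gamma)$, which is \eqref{eq:sandwich}. Furthermore,
\begin{align*}
\frac hL\|\gamma-\gamma^*\|^2&\leq\big[Q^*(\gamma)-Q^*(\gamma^*)\big]+\big[Q(\gamma^*)-Q(\gamma)\big]\\
&=\frac\Lambda2\big(\hat\rho_j(y)^2-\hat\rho_j(y^*)^2\big)\leq\Lambda\,\hat\rho_j(y)\,\|y-y^*\|.
\end{align*}
Since $\|y-y^*\|\leq h|B_0|\|\gamma-\gamma^*\|$, we obtain the first inequality in \eqref{eq:greedy}. The second follows from the Lipschitz property. Both brackets above are non-negative, so the first is at most $\Lambda\kappa h\,\hat\rho_j(y)^2$. This is the last claim.
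\end{proof}

We also need the standard dyadic matching bound, cf.\ \cite{FG}, for entries that are not identically distributed.

\begin{lemma}\label{lem:matching}
Let $X$ have independent entries with values in $[-R,R)^d$, and let $X'$ be an independent copy. Then $\Mean\dist(X,X')^2\leq KR^2\tau_M$.
\end{lemma}

\begin{proof}
At level $l$, divide the cube into $2^{ld}$ equal cubes. Let $l_0$ be the least integer with $2^{l_0}\geq M^{1/d}$. For $l=l_0,\ldots,0$, match as many of the remaining entries of $X$ and $X'$ as possible within each cube of level $l$. If $H_Q,H'_Q$ count the entries in a cube $Q$, then at most $\sum_Q|H_Q-H'_Q|$ entries remain after level $l$. The variance of $H_Q$ is at most its mean. By the Cauchy--Schwarz inequality, the sum therefore has mean at most $(2^{ld+1}M)^{1/2}$. Hence
\[
\Mean\dist(X,X')^2\leq KR^2\Big(4^{-l_0}+M^{-1/2}\sum_{l=1}^{l_0}2^{l(d/2-2)}\Big)\leq KR^2\tau_M.\qedhere
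\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
The number $\nu$ of segments satisfies $\nu-1\leq20\kappa T$. In one iteration the $k$-th segment is swept $2^{k-1}$ times, which gives the count of orbits. We also have $\lambda^b\leq(1-b\kappa h)^{-1}\leq10/9$.

All states visited are reachable from $x^0$. By Lemma~\ref{lem:matching}, there is a number $\eta$ with $\eta^2\leq KN\tau_M$ such that two independent successors of such a state, under the same action, have mean square distance $\dist$ at most $\eta^2$.

Consider a call of Sweep$(i,x)$ with given $x$ and $w$, and with $k$ segments remaining. Let $\rho$ refer to the subsolution before the call and $\rho^+$ to the one after it. We claim that
\begin{equation}\label{eq:contraction}
\big(\Mean\rho_i^+(x)^2\big)^{1/2}\leq\tfrac12\rho_i(x)+\phi_k,\qquad \phi_k\doteq2(2^k-1)b\eta.
\end{equation}
We argue by induction on $k$. Set $Y_j\doteq DX_j+hB\gamma_j$, and let $Y_j^*$ be the corresponding point for the optimal action at $X_j$. Denote the $L^2$ norms of $\rho_j(X_j)$ and $\rho_j^+(X_j)$ by $R_j$ and $R_j^+$.

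Since $w_j\leq\Bell w_{j+1}$, inequalities \eqref{eq:greedy} and \eqref{eq:sandwich} give $\hat\rho_j(Y_j)\leq\lambda\rho_j(X_j)$. The noise is fresh, so $\hat\rho_j(Y_j)$ has $L^2$ norm $R_{j+1}$. Therefore
\begin{equation}\label{eq:forward}
R_{j+1}\leq\lambda R_j,
\end{equation}
and $R_j\leq\frac{10}9\rho_i(x)$ for $i\leq j\leq i'$.

The update at time $j$ gives $w_j^+(X_j)\geq\Bell w^+_{j+1}(X_j)$. Applying Lemma~\ref{lem:onestep} first to $w^+$ and then to $w$, we find
\[
\rho_j^+(X_j)\leq\lambda\hat\rho^+_j(Y_j^*)\leq\lambda\big(\hat\rho_j^+(Y_j)+\kappa h\,\hat\rho_j(Y_j)\big).
\]
Now we use the symmetry of $w^+_{j+1}$. For every realization of the call,
\[
\hat\rho_j^+(Y_j)\leq\rho^+_{j+1}(X_{j+1})+\big(\Mean'\dist(X_{j+1},Y_j+\sqrt h\,C\xi')^2\big)^{1/2},
\]
where $\Mean'$ integrates only over an independent noise variable $\xi'$. The last term has $L^2$ norm at most $\eta$. Hence $R_j^+\leq\lambda(R^+_{j+1}+\eta+\kappa hR_{j+1})$, and iterating over the segment yields
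\[
R_i^+\leq\tfrac{10}9\big(R^+_{i'}+b\eta+\tfrac19\rho_i(x)\big).
\]
If $k=1$, then $R_{i'}^+=0$. If $k>1$, we apply the induction hypothesis to each of the two recursive calls, conditionally on its input. In both cases,
\[
R_{i'}^+\leq\tfrac14R_{i'}+\tfrac32\phi_{k-1}\leq\tfrac5{18}\rho_i(x)+\tfrac32\phi_{k-1}.
\]
It follows that $R_i^+\leq\frac{35}{81}\rho_i(x)+2\phi_{k-1}+2b\eta$, which proves \eqref{eq:contraction}.

After $n$ iterations, the $L^2$ norm of $\rho_0(x^0)$ is thus at most $2^{-n}(2V_0(x^0)/\Lambda)^{1/2}+2\phi_\nu$. Since $\phi_\nu\leq KN\eta$, squaring gives the stated bound on the gap.

Finally, fix a symmetric subsolution $w$ and follow its feedback policy from $x^0$ up to time $N$. Inequality \eqref{eq:forward} holds along the whole trajectory. By the last claim of Lemma~\ref{lem:onestep} and telescoping, the expected cost exceeds $V_0(x^0)$ by at most
\[
\Lambda\kappa h\sum_{j<N}R_{j+1}^2\leq2\kappa T\lambda^{2N}\big(V_0(x^0)-w_0(x^0)\big),
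\]
and $\lambda^N\leq(10/9)^\nu\leq K$.
\end{proof}

\section{Convergence for Lipschitz costs}\label{sec:lipschitz}

We now assume (A1), (A2) and (A4), and turn to Algorithm~\ref{alg:sort}. Let $\mathcal G$ be the set of sequences $\gamma=(\gamma_0,\ldots,\gamma_{N-1})$ of block-constant elements of $\Gamma$, with norm $|\gamma|_h^2\doteq\sum_jh\|\gamma_j\|^2$. Given $\gamma\in\mathcal G$ and permutations $\pi=(\pi_j)$, define the \emph{averaged trajectory} by
\begin{equation}\label{eq:averaged}
m_0\doteq Px^0,\qquad v_j\doteq\pi_j(Dm_j+hB\gamma_j+\sqrt h\,\zeta),\qquad m_{j+1}\doteq Pv_j.
\end{equation}
As for the true states, $\|v_j\|_\infty\leq K\sqrt N$. The simulation step of Algorithm~\ref{alg:sort} computes the averaged trajectory of $(\pi',\gamma)$. Set
\begin{align*}
J(\pi,\gamma)&\doteq\sum_{j<N}hf(m_j,\gamma_j)+F(m_N),\\
\Delta(\pi,\gamma)&\doteq\|x^0-Px^0\|_1+\sum_{j<N}\|v_j-Pv_j\|_1+N\sqrt h\,\omega,\\
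U(\pi,\gamma)&\doteq J(\pi,\gamma)+(1+T)Le^{aT}\Delta(\pi,\gamma).
\end{align*}
The number $U$ is an upper bound for the value that needs no Monte Carlo simulation.

\begin{lemma}\label{lem:policy}
For every $\pi$ and every $\gamma\in\mathcal G$, there is an explicit control policy for \eqref{eq:dynamics} with expected cost at most $U(\pi,\gamma)$.
\end{lemma}

\begin{proof}
The controller keeps a labelling $G_j$ of the particles, with $G_0=\Id$, and applies the action $G_j^{-1}\gamma_j$. It then lets $S_{j+1}$ sort $\tilde\xi_{j+1}\doteq G_j\xi_{j+1}$ within blocks, as in Lemma~\ref{lem:sorting}, and sets $G_{j+1}\doteq\pi_jS_{j+1}G_j$. This policy is adapted, and $\tilde\xi_{j+1}$ has the law of $\xi$. The relabelled state $Z_j\doteq G_jX_j$ satisfies
\[
Z_{j+1}=\pi_jS_{j+1}\big(DZ_j+hB\gamma_j+\sqrt h\,C\tilde\xi_{j+1}\big).
\]
The vector $Dm_j+hB\gamma_j$ is block-constant and so is fixed by $S_{j+1}$. Therefore
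\[
Z_{j+1}-m_{j+1}=\pi_jS_{j+1}D(Z_j-m_j)+\sqrt h\,\pi_j\big(S_{j+1}C\tilde\xi_{j+1}-\zeta\big)+(v_j-Pv_j).
\]
By Lemma~\ref{lem:sorting} and induction, $\Mean\|Z_j-m_j\|_1\leq e^{aT}\Delta(\pi,\gamma)$ for all $j$. By symmetry, the cost of the policy is $\sum_jhf(Z_j,\gamma_j)+F(Z_N)$. The claim now follows from (A4).
\end{proof}

In iteration $n$ of Algorithm~\ref{alg:sort}, write $U_n\doteq U(\pi',\gamma)$ and $W_n\doteq c_0+\langle p_0,x^0\rangle$. Let $w^{(n)}$ be the subsolution stored at the end of that iteration. We can now state our main result.

\begin{theorem}\label{thm:lipschitz}
Assume \emph{(A1), (A2)} and \emph{(A4)}. Let $\eps\in(0,1]$ and $M\geq(N/\eps)^{4d+3}$. Then
\[
W_n\leq w_0^{(n)}(x^0)\leq V_0(x^0)\leq U_n\quad\text{for all }n,\qquad\text{and}\qquad \min_{n\leq2\lceil\eps^{-2}\rceil}(U_n-W_n)\leq K\eps.
\]
Each iteration adds one orbit per time step and gives a policy with expected cost at most $U_n$. It uses $N+1$ evaluations of a cost coefficient and a subgradient, $N$ projections onto $\Gamma$, $N$ linear minimizations over $\Gamma$, and at most $KNM\log(2M)$ further arithmetic operations.
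\end{theorem}

The proof rests on two properties of the permutations $\sigma_j$. The first is that they bring nearby particles into the same block.

\begin{lemma}\label{lem:defect}
Under the assumptions of Theorem~\ref{thm:lipschitz}, $\Delta(\pi',\gamma)\leq K\eps$ in every iteration.
\end{lemma}

\begin{proof}
Fix $j$. Since $\|p_{j+1}\|_\infty\leq K$, there are at most $K\delta^{-d}$ classes. Each is a union of blocks, because $p_{j+1}$ is block-constant. The entries of $v_j=\sigma_ju_j$ occupy at most $K(\sqrt N/\delta')^d$ of the $\delta'$-cells.

Call a block mixed if its entries of $v_j$ do not all lie in one $\delta'$-cell. A mixed block contains a place where the sorted list of its class passes from one cell to another. Hence there are at most $K\delta^{-d}(\sqrt N/\delta')^d$ mixed blocks. Averaging moves an entry by at most $K\sqrt N$ in a mixed block, and by at most $\sqrt d\,\delta'$ in any other. By \eqref{eq:parameters},
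\[
\|v_j-Pv_j\|_1\leq K\delta'+K\sqrt N\,\frac sM\,\delta^{-d}\Big(\frac{\sqrt N}{\delta'}\Big)^d\leq K\frac\eps N+K\frac{N^{3d+3/2}}{\eps^{4d+2}M}\leq K\frac\eps N.
\]
The same argument, with a single class, applies to $x^0$. Finally, $N\sqrt h\,\omega\leq K(N/s)^{1/2}\leq K\eps$.
\end{proof}

The second property is that passing from $\pi$ to $\pi'$ hardly changes the costs of the current model, whichever controls are used. Let $J_\ell(\pi,\gamma)$ be defined like $J(\pi,\gamma)$, with $\ell_j$ in place of $f$ at time $j$ and $\ell_N$ in place of $F$.

\begin{lemma}\label{lem:rearrange}
In every iteration and for every $\tilde\gamma\in\mathcal G$,
\begin{gather}
J_\ell(\pi,\tilde\gamma)=\beta_N+\sum_{j<N}\alpha_j+\langle p_0,x^0\rangle+\sum_{j<N}h\langle q_j,\tilde\gamma_j\rangle,\label{eq:linear}\\
|J_\ell(\pi',\tilde\gamma)-J_\ell(\pi,\tilde\gamma)|\leq K\eps^3.\label{eq:free}
\end{gather}
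\end{lemma}

\begin{proof}
Along the averaged trajectory of $(\pi,\tilde\gamma)$, identity \eqref{eq:identity} reads
\[
h\ell_j(m_j,\tilde\gamma_j)+\langle p_{j+1},m_{j+1}\rangle=\alpha_j+\langle p_j,m_j\rangle+h\langle q_j,\tilde\gamma_j\rangle,
\]
because $m_j$, $\tilde\gamma_j$ and $p_{j+1}$ are block-constant. Summing over $j$ gives \eqref{eq:linear}.

Along the averaged trajectory of $(\pi',\tilde\gamma)$ we have instead $m_{j+1}=P\sigma_j\tilde u_j$, where $\tilde u_j\doteq\pi_j(Dm_j+hB\tilde\gamma_j+\sqrt h\,\zeta)$. The same identity then holds with the extra term $\langle\sigma_j^{-1}p_{j+1}-p_{j+1},\tilde u_j\rangle$ on its right-hand side. Since $\sigma_j$ preserves every class, $\|\sigma_j^{-1}p_{j+1}-p_{j+1}\|_\infty\leq\sqrt d\,\delta$. Also, $\|\tilde u_j\|_\infty\leq K\sqrt N$. The extra terms thus have total absolute value at most $KN^{3/2}\delta=K\eps^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lipschitz}]
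The chain of inequalities and the claim on the policy follow from Proposition~\ref{prop:subsolutions} and Lemma~\ref{lem:policy}. Apart from the listed evaluations, a time step needs one sort and a bounded number of vector operations of cost $KM$. It remains to bound the gap.

For the model $(\ell,\pi)$ of iteration $n$, set
\[
\mathcal D_n\doteq\min_{\tilde\gamma\in\mathcal G}\Big\{J_\ell(\pi,\tilde\gamma)+\frac\eps2|\tilde\gamma|_h^2\Big\},\qquad g_n\doteq J(\pi',\gamma)+\frac\eps2|\gamma|_h^2-\mathcal D_n.
\]
By \eqref{eq:linear}, the minimum is attained at the controls $\gamma$ chosen by the algorithm. Since $q_j=Pq_j$ and $P\Gamma\subseteq\Gamma$, the same formula shows that $W_n=\min_{\mathcal G}J_\ell(\pi,\cdot)$. Hence $W_n\geq\mathcal D_n-\eps TL^2/2$. Set $e_n\doteq V_0(x^0)+\eps TL^2/2-\mathcal D_n$. Using $W_n\leq V_0(x^0)\leq U_n$ and Lemma~\ref{lem:defect}, we obtain
\begin{equation}\label{eq:gap}
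0\leq e_n\leq g_n+K\eps,\qquad U_n-W_n\leq g_n+K\eps.
\end{equation}

We next show that a large $g_n$ raises $\mathcal D_n$. Let $\tilde\gamma\in\mathcal G$ and $r\doteq|\tilde\gamma-\gamma|_h$. By \eqref{eq:free} and strong convexity,
\[
J_\ell(\pi',\tilde\gamma)+\frac\eps2|\tilde\gamma|_h^2\geq\mathcal D_n+\frac\eps2r^2-K\eps^3.
\]
The hyperplanes $t_j$ touch the costs along the averaged trajectory of $(\pi',\gamma)$, so $J_t(\pi',\gamma)=J(\pi',\gamma)$. Their slopes are bounded by $L$. By \eqref{eq:averaged}, the averaged trajectories of $(\pi',\gamma)$ and $(\pi',\tilde\gamma)$ differ by at most $Kr$ in $\|\cdot\|$. Expanding the square, we find
\[
J_t(\pi',\tilde\gamma)+\frac\eps2|\tilde\gamma|_h^2\geq\mathcal D_n+g_n+\frac\eps2r^2-Kr.
\]
Take the convex combination of the last two inequalities with weights $1-\theta_n$ and $\theta_n$. Its left-hand side is the function whose minimum is $\mathcal D_{n+1}$. Minimizing the right-hand side over $r$ gives
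\begin{equation}\label{eq:ascent}
e_{n+1}\leq e_n-\theta_ng_n+K\big(\theta_n^2/\eps+\eps^3\big).
\end{equation}

Fix one constant $K_1$ for \eqref{eq:gap} and \eqref{eq:ascent}. Then
\[
e_{n+1}-K_1\eps\leq(1-\theta_n)(e_n-K_1\eps)+K_1\big(\theta_n^2/\eps+\eps^3\big).
\]
Since $\theta_0=1$ and $(n+1)(n+3)\leq(n+2)^2$, induction yields
\[
e_n\leq K_1\Big(\eps+\frac4{\eps(n+2)}+n\eps^3\Big),\qquad n\geq1.
\]
For $k\doteq\lceil\eps^{-2}\rceil$ we thus have $e_k\leq7K_1\eps$. Summing \eqref{eq:ascent} over $n=k,\ldots,2k$ and using $e_{2k+1}\geq0$, we get
\[
\sum_{n=k}^{2k}\theta_ng_n\leq e_k+K_1\Big(\frac4{\eps(k+2)}+(k+1)\eps^3\Big)\leq14K_1\eps.
\]
These weights $\theta_n$ add up to at least one. Hence $g_n\leq14K_1\eps$ for some $n\leq2k$, and \eqref{eq:gap} concludes the proof.
\end{proof}

\begin{rem}[Mean field limit]
Suppose that $\Gamma=\Gamma_0^M$, and that the costs are fixed functions of the empirical measure which satisfy (A2) and (A4) for every number of particles. Take $k$ copies of $x^0$, of the blocks, of the permutations and of the controls. Compose each $\ell_j$ with averaging over the copies; by convexity and symmetry, the result is a minorant of the costs of $kM$ particles. The numbers $W_n$ and $U_n$ do not change. One computation with $M=\lceil(N/\eps)^{4d+3}\rceil$ therefore encloses the values of all these larger systems in an interval of length $K\eps$, and hence also their limit points as $k\to\infty$.
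\end{rem}

\section{Lower bounds}\label{sec:lower}

We finally show that neither the orbits nor a condition on $M$ can be dispensed with. A problem without control suffices.

\begin{theorem}\label{thm:lower}
Fix $d$ and $N$. Let $T=1$, $d_1=d$, $A_0=A_1=0$, $B_0=0$, $C_0=\Id$, $\Gamma=\{0\}$ and $f\equiv0$. There is $c>0$, depending only on $d$ and $N$, such that for every $M$ there are $x^0$ and $F$ which satisfy \emph{(A1)--(A4)} with $L=\sqrt d$ and have the following properties. Let $w$ be any subsolution, $j\geq1$ and $n\leq e^{M/8}/2$.
\begin{enumerate}
\item[(i)] If $w_j$ is a maximum of $n$ affine functions, then $V_0(x^0)-w_0(x^0)\geq c$.
\item[(ii)] If $w_j$ is a maximum of $n$ orbits, then $V_0(x^0)-w_0(x^0)\geq cM^{-2/d}$.
\item[(iii)] Consider a deterministic algorithm that accesses the terminal costs only through values and subgradients. Suppose that, for all terminal costs satisfying \emph{(A2)} and \emph{(A4)}, it encloses the value at $x^0$ in an interval shorter than $cM^{-2/d}$. Then it makes more than $e^{M/8}/2-1$ evaluations on $F$.
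\end{enumerate}
\end{theorem}

\begin{proof}
Let $F(x)\doteq\frac1M\sum_i(1+|x_i|^2)^{1/2}$ and $k\doteq\lceil M^{1/d}\rceil$. Choose the entries of $x^0$ to be distinct points of $(\sqrt h/k)\{0,\ldots,k-1\}^d$. The assumptions hold, and all reachable states satisfy $\|x\|_\infty\leq R\doteq\sqrt d\,(1+\sqrt N)$. On the set $\{\|x\|_\infty\leq R\}$, each $V_j$ is strongly convex for $\|\cdot\|$ with constant $\mu\doteq(1+4R^2)^{-3/2}$. Since $w$ is a subsolution,
\begin{equation}\label{eq:lowergap}
V_0(x^0)-w_0(x^0)\geq\Mean(V_j-w_j)(X_j).
\end{equation}

All positions lie in the grid $(\sqrt h/k)\mathbb Z^d$, and the position of a particle modulo $\sqrt h\,\mathbb Z^d$ reveals its label. Let $x,x'$ be possible values of $X_j$ that differ in $H$ entries. None of these $H$ entries of $x$ occurs anywhere in $x'$. Consequently,
\begin{equation}\label{eq:separation}
\|x-x'\|^2\geq hH/M,\qquad \dist(x,x')^2\geq hH/(k^2M).
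\end{equation}
The entries of $X_j$ differ from those of a given $x$ independently, each with probability at least $1/2$. By Hoeffding's inequality, at most $M/4$ of them differ with probability at most $e^{-M/8}$.

To prove (ii), set $t\doteq\mu h/(32k^2)$. For an affine $\ell\leq V_j$, let $E_\ell$ be the set of possible values $x$ of $X_j$ with $V_j(x)-\Orb\ell(x)\leq t$. If $x,x'\in E_\ell$, then $V_j-\ell\leq t$ at suitable relabellings of $x$ and $x'$. At their midpoint, $V_j-\ell\geq0$. Strong convexity gives $\mu\dist(x,x')^2/8\leq t$, so $H\leq M/4$ by \eqref{eq:separation}. Thus $X_j\in E_\ell$ with probability at most $e^{-M/8}$. A union bound over the $n$ orbits shows that $(V_j-w_j)(X_j)>t$ with probability at least $1/2$. Now \eqref{eq:lowergap} and $k\leq2M^{1/d}$ give (ii) with $c\doteq\mu h/256$.

The proof of (i) is the same, with $\ell$ in place of $\Orb\ell$, with $t\doteq\mu h/32$, and with the first inequality in \eqref{eq:separation}.

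For (iii), suppose that the algorithm stops on $F$ after at most $e^{M/8}/2-1$ evaluations. Let $\tilde F$ be the maximum of zero and of the orbits of the supporting hyperplanes it has received. Then $\tilde F\leq F$, the function $\tilde F$ satisfies (A2) and (A4), and the same answers are valid for $\tilde F$. The returned interval must therefore contain both values. The value function for $\tilde F$ is a subsolution for $F$, so by (ii) with $j=N$ the two values differ by at least $cM^{-2/d}$. This is a contradiction.
\end{proof}

\bigskip
In conclusion, for fixed $N$ and $d\geq5$, Theorems~\ref{thm:smooth} and~\ref{thm:lower} locate a sharp worst-case transition among smooth problems. An expected gap $\eps$ is reached with $O(\log(1/\eps))$ orbits per time step when $M$ exceeds a large multiple of $\eps^{-d/2}$, and can require exponentially many in $M$ below a small multiple. For Lipschitz costs, the exponent $4d+3$ of Theorem~\ref{thm:lipschitz} has the correct order in $d$, but we have not optimized it, and the threshold is far too large to serve as a practical estimate. The bounds $W_n$ and $U_n$ remain valid below that threshold, so the accuracy of Algorithm~\ref{alg:sort} can always be checked a posteriori. Our results do not cover an additional common noise, which relabelling cannot absorb.

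\end{document}
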